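\documentclass{article}

\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[small]{titlesec}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\yd}{y_{\mathrm d}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf Parabolic optimal control with a single binary switch:
exact convexification for pulse constraints and a complexity dichotomy
for dwell times on a grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

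\begin{document}
\maketitle

\begin{abstract}
We study $L^2$-tracking problems for the linear heat equation driven by one
binary switch. Suppose that the feasible controls consist of non-overlapping
pulses of a common length, with arbitrary bounds on the number of pulses
starting in given time intervals. This includes the set of all binary controls
on an equidistant grid. We construct an explicit term that vanishes on the
feasible controls and turns the objective into its convex envelope. For every
domain, form function and desired state, the resulting relaxation has no gap,
and sum-up rounding of any of its minimizers is globally optimal. On a grid with
$N$ cells, a global minimizer is found by at most $N+1$ minimum cuts. If the form
function is square integrable and the pulse length is the mesh size, a
mesh-independent number of cuts suffices once a convex quadratic relaxation has
been solved. Finally, we classify all minimum and maximum dwell-time constraints
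on a grid. Three families are covered by our method. Unless the Exponential Time
Hypothesis fails, none of the others admits an algorithm that is polynomial in
the input size and the number of correct digits.
\end{abstract}

\section{Introduction}\label{sec:intro}

We investigate when the following binary optimal control problem can be solved
to global optimality by convex optimization:
\begin{equation}\tag{P}\label{eq:P}
\left\{\quad
\begin{aligned}
\min\quad & \tfrac12\,\|y-\yd\|_{L^2(Q)}^2\\
\text{s.t.}\quad &
\begin{aligned}[t]
\partial_t y-\Delta y&=u(t)\,\psi(x) &&\text{in } Q:=\Omega\times(0,T),\\
y&=0 &&\text{on }\partial\Omega\times(0,T),\\
y(0)&=y_0 &&\text{in }\Omega,
\end{aligned}\\
\text{and}\quad & u\in D.
\end{aligned}
\right.
\end{equation}
The data are a bounded Lipschitz domain $\Omega\subset\R^d$, a horizon $T>0$, a
form function $\psi\in H^{-1}(\Omega)\setminus\{0\}$, an initial state
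$y_0\in L^2(\Omega)$ and a desired state $\yd\in L^2(Q)$. The set $D$ consists of
functions $u\colon(0,T)\to\{0,1\}$ and encodes the switching constraints.

The standard way to treat such problems is to relax and round. Sum-up rounding
\cite{SBD12,HS13} and combinatorial integral approximation
\cite{SJK11,ZRS21,BHKM21} compute a binary control whose primitive is close to
that of a relaxed solution. They come with error estimates, but in general they
do not return a minimizer of \eqref{eq:P}, not even among the controls on the
given grid. To find one, the problem is usually handed to a branch-and-bound
method, with exponential running time in the worst case.

Buchheim, Gr\"utering and Meyer \cite{partI,partII,partIII} developed a global
approach in function space. They describe $\overline{\conv D}$ by cutting planes,
minimize the objective over this set by outer approximation, and close the
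remaining gap by branching. The extended formulations of \cite{Buc24} give the
same bounds. Our starting point is an observation at the end of
\cite[Sect.~4]{partII}. The Tikhonov term
$\frac\alpha2\|u-\frac12\|_{L^2(0,T)}^2$ is constant on $D$. It thus has no
influence on the minimizers of \eqref{eq:P}, but it does change the relaxation,
and the study of this effect is left open there. One may ask more generally for
the best term that is constant on $D$, and whether it makes branching
unnecessary.

We answer this question for \emph{pulse sets}. Their elements consist of
non-overlapping pulses of a common length $\ell$, subject to bounds on the number
of pulses starting in given intervals. Examples are the binary controls on an
equidistant grid, with or without budgets, duty cycle limits and maximum dwell
times, and the controls in continuous time with constant on-time, bounded
off-times and a bounded number of pulses. Our results are as follows.
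\begin{enumerate}
\item For every pulse set, the convex envelope of the objective is obtained by
adding an explicit nonlocal term. The relaxation is exact, and sum-up rounding
maps each of its minimizers to a global minimizer of \eqref{eq:P}
(Theorem~\ref{thm:exact}).
\item If the pulses are aligned with an equidistant grid of $N$ cells, a global
minimizer can be computed from the assembled quadratic objective in $O(N^4)$
arithmetic operations (Theorem~\ref{thm:alg}).
\item If moreover $\psi\in L^2(\Omega)$ and $\ell$ is the mesh size $h$, it
suffices to solve the relaxation of \cite{partII} with
$\alpha=h^2\|\psi\|^2_{L^2(\Omega)}/6$, to round, and to compute $O(1+T)$ minimum
cuts. The constant depends only on $\Omega$ and $\psi$
(Theorem~\ref{thm:mesh}).
\item Dwell-time constraints on a grid lead to a polynomially solvable problem if
the on-time is fixed, if the off-time is fixed, or if there are no minimum dwell
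times. Under the Exponential Time Hypothesis, and with the accuracy encoded in
binary, these are the only such cases (Theorem~\ref{thm:dich}).
\end{enumerate}
The hardness in the last item extends to a bound on the number of switchings with
free durations, and to two unconstrained switches (Remark~\ref{rem:hard}). So
the positive results cannot be expected in the full generality of
\cite{partII}. We are not aware of an earlier polynomial algorithm for the exact
solution of \eqref{eq:P} on a grid, even without switching constraints.

The mechanism behind these results is discrete convexity, and several of our
tools are classical. Hajek \cite{Haj85} introduced multimodular functions and
used randomly shifted rounding in connection with their convex extension; see
also \cite{Lov83,AGH00}. In cumulative variables they become the
$L^\natural$-convex functions of Murota \cite{Mur03}, and the quadratic ones are
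characterized in \cite[Prop.~2.3]{MM18}. That convex repulsion on a line favors
evenly spread configurations is known from lattice gases \cite{Hub78} and from
multi-marginal transport \cite{CDD15}. Convex functions of integer differences
are minimized by network flows in \cite{BHMR96,AHO03,Ish03}, and our algorithm is
a variant of the descent method analyzed in \cite{KS09}. Our contributions are to
show that parabolic tracking has this structure up to a term vanishing on $D$,
to derive the envelope in function space, and to prove the mesh independence and
the dichotomy.

Section~\ref{sec:pre} introduces the kernel of the objective and pulse sets. The
convex envelope is derived in Section~\ref{sec:conv}. Section~\ref{sec:alg}
presents the algorithm, and Section~\ref{sec:mesh} its mesh independence.
Section~\ref{sec:limits} determines the scope of the approach, with the hardness
proof deferred to Appendix~\ref{sec:app}.

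\section{Preliminaries}\label{sec:pre}

After subtracting the uncontrolled state from $\yd$, we may assume $y_0=0$. The
solution operator $S\colon L^2(0,T)\to L^2(Q)$ is then linear, and the reduced
objective is $f(u):=\frac12\|Su-\yd\|_{L^2(Q)}^2$.

Let $(\lambda_k,e_k)$ be the Dirichlet eigenpairs of $-\Delta$, with $(e_k)$
orthonormal in $L^2(\Omega)$, and let $\psi_k:=\langle\psi,e_k\rangle$. Then
$\sum_k\psi_k^2/\lambda_k<\infty$, and the $k$-th coefficient of $(Su)(t)$ is
$\psi_k\int_0^te^{-\lambda_k(t-s)}u(s)\dd s$. In particular, $S$ is injective.
Define
\[
g(r):=\sum_k\frac{\psi_k^2}{2\lambda_k}\,e^{-\lambda_kr},\qquad
G(s,t):=g(|s-t|)-g(2T-s-t)
\]
for $r\ge0$ and $s,t\le T$. Parseval's identity and Fubini's theorem give
\begin{equation}\label{eq:gram}
(Su,Sv)_{L^2(Q)}=\int_0^T\!\!\int_0^TG(s,t)\,u(s)\,v(t)\dd s\dd t .
\end{equation}
We have $0\le G\le g(0)$, and $G$ vanishes if one argument equals $T$. We extend
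it by zero to a continuous function on $\R^2$. The function $g''$ is positive and
decreasing on $(0,\infty)$, and direct integration shows that, for $s\le t\le T$,
\begin{equation}\label{eq:w}
G(s,t)=\int_{-\infty}^s\int_t^Tw(a,b)\dd b\dd a,\qquad
w(a,b):=g''(|a-b|)+g''(2T-a-b).
\end{equation}

We next define the feasible sets. Fix $\ell>0$. A \emph{counting constraint} on a
nonnegative Borel measure $\mu$ on $[0,T]$ is a condition of one of the forms
\[
\begin{aligned}
\mu(J)&\le n_J&&\text{for a relatively open interval }J\subseteq[0,T],\\
\mu(J)&\ge n_J&&\text{for a closed interval }J\subseteq[0,T],
\end{aligned}
\]
with $n_J\in\N_0$. Let $\MM\ne\emptyset$ be the set of measures satisfying an
arbitrary family of counting constraints that includes
\begin{equation}\label{eq:overlap}
\mu\big((t,t+\ell)\cap[0,T]\big)\le1\qquad\text{for all }t\in\R .
\end{equation}
We extend measures by zero to $\R$ and set
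\[
u_\mu(t):=\mu\big((t-\ell,t]\big),\qquad
D:=\{u_\mu\colon\mu\in\MM\text{ is integer-valued}\}\subset L^2(0,T).
\]
Every set $D$ of this form is called a \emph{pulse set}. An integer-valued
$\mu\in\MM$ is a sum of Dirac measures at points $t_1<t_2<\dots$ with distances
at least $\ell$, and $u_\mu=\sum_i\chi_{[t_i,t_i+\ell)}$. Pulses may touch, and
the last one may be cut off at $T$. There are two basic examples.
\begin{itemize}
\item Let $T=N\ell$ and let $\mu$ vanish outside $\{0,\ell,\dots,T-\ell\}$. Then
$D$ is the set of \emph{all} binary step functions on this grid. Further
counting constraints bound the total on-time in any blocks of consecutive cells
from above and below.
\item Leave the $t_i$ free in continuous time. A minimum off-time $d$ between
pulses means $\mu(J)\le1$ for all open intervals of length $\ell+d$. Maximum
off-times, time windows and bounds on the number of pulses are counting
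constraints as well.
\end{itemize}

The set $\MM$ is convex and, by the portmanteau theorem, weakly-$*$ compact. Along
a weakly-$*$ convergent sequence in $\MM$, the total masses converge, and the
distribution functions converge boundedly almost everywhere. Hence $D$ and
$\{u_\mu\colon\mu\in\MM\}$ are compact in $L^2(0,T)$. In particular, pulse sets
satisfy the assumptions (D1) and (D2) of \cite{partII}.

\section{Exact convexification}\label{sec:conv}

The first step is to express the quadratic part of $f$ through the numbers of
pulses starting in intervals. On $\Theta:=\{(a,b)\in\R^2\colon a<b,\ 0<b<T\}$,
define
\[
\omega(a,b):=G(a+\ell,b)+G(a,b+\ell)-G(a,b)-G(a+\ell,b+\ell).
\]

\begin{lemma}\label{lem:rep}
The function $\omega$ is integrable on $\Theta$ and positive for $b-a\ge\ell$.
For all $\mu\in\MM$,
\begin{equation}\label{eq:rep}
\|Su_\mu\|_{L^2(Q)}^2=\int_\Theta\omega(a,b)\,\mu\big((a,b]\big)^2\dd a\dd b .
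\end{equation}
\end{lemma}

\begin{proof}
The function $\omega$ is bounded and decays exponentially as $a\to-\infty$. For
$b-a\ge\ell$, \eqref{eq:w} shows that it is the integral of $w>0$ over
$(a,a+\ell)\times(b,\min\{b+\ell,T\})$.

Let $\kappa(s,t):=\int_s^{s+\ell}\int_t^{t+\ell}G(a,b)\dd b\dd a$. We have
$\partial_s\partial_t\kappa=-\omega$ and $\kappa(s,T)=0$, and $\kappa(s,t)\to0$
as $s\to-\infty$. Since $\kappa$ is symmetric, it follows for $s,t\in[0,T]$ that
\[
\kappa(s,t)=\int_{-\infty}^{\min\{s,t\}}\!\!\int_{\max\{s,t\}}^T\omega\dd b\dd a
=\int_\Theta\omega(a,b)\,\chi_{(a,b]}(s)\,\chi_{(a,b]}(t)\dd a\dd b .
\]
By \eqref{eq:gram}, the left-hand side of \eqref{eq:rep} is
$\iint\kappa\dd\mu\dd\mu$. Fubini's theorem concludes the proof.
\end{proof}

For $b-a<\ell$, the weight $\omega$ can be negative. This will do no harm, because
such short intervals contain at most one starting time.

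The second ingredient is rounding. For $\mu\in\MM$ with distribution function
$M(t):=\mu((-\infty,t])$ and for $\theta\in[0,1)$, the function
$\lfloor M+\theta\rfloor$ is nondecreasing, right-continuous, zero for $t<0$ and
constant for $t\ge T$. It is therefore the distribution function of an
integer-valued measure $\mu^\theta$ on $[0,T]$.

\begin{lemma}\label{lem:round}
For all $a<b$, the number $\mu^\theta((a,b])$ is obtained by rounding
$\mu((a,b])$ up or down, and its mean over $\theta\in[0,1)$ is $\mu((a,b])$.
Moreover, $\mu^\theta\in\MM$ for every $\theta\in[0,1)$.
\end{lemma}

\begin{proof}
The first assertion follows from
$\mu^\theta((a,b])=\lfloor M(b)+\theta\rfloor-\lfloor M(a)+\theta\rfloor$ and
$\int_0^1\lfloor x+\theta\rfloor\dd\theta=x$. If $\mu((a,b))\le n\in\N_0$, it
yields $\mu^\theta((a,b-\varepsilon])\le n$ for all small $\varepsilon>0$. If
$\mu([a,b])\ge n$, it yields $\mu^\theta((a-\varepsilon,b])\ge n$. Letting
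$\varepsilon\to0$ shows that all counting constraints are preserved.
\end{proof}

Both ingredients can be written in terms of the control alone. Extend
$u\in L^2(0,T)$ by zero to negative times and let
$M_u(t):=\sum_{j\ge0}u(t-j\ell)$. For $u=u_\mu$, we have $M_u=M$ almost everywhere
in $(-\infty,T)$. The rounded control $u^\theta:=u_{\mu^\theta}$ is thus
\[
u^\theta(t)=\lfloor M_u(t)+\theta\rfloor-\lfloor M_u(t-\ell)+\theta\rfloor .
\]
On a grid of mesh size $\ell$ and for $\theta=\frac12$, this is exactly sum-up
rounding. With $\varrho(x):=(x-\lfloor x\rfloor)(1-x+\lfloor x\rfloor)$, we define
\begin{equation}\label{eq:R}
R(u):=\frac12\int_\Theta\omega(a,b)\,\varrho\big(M_u(b)-M_u(a)\big)\dd a\dd b
\end{equation}
and consider the problem
\begin{equation}\tag{PE}\label{eq:PE}
\left\{\quad
\begin{aligned}
\min\quad&F(u):=f(u)+R(u)\\
\text{s.t.}\quad&u\in\overline{\conv D},
\end{aligned}
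\right.
\end{equation}
with the closure taken in $L^2(0,T)$. The term $R$ vanishes on $D$ and is
continuous on $L^2(0,T)$ by dominated convergence. It depends neither on $\yd$ nor
on the counting constraints. For $b-a=\ell$ and $0\le u\le1$, we have
$\varrho(M_u(b)-M_u(a))=\frac14-(u(b)-\frac12)^2$. So $R$ is a nonlocal relative
of the Tikhonov term that involves intervals of all lengths.

\begin{theorem}\label{thm:exact}
Let $D$ be a pulse set.
\begin{itemize}
\item[(i)] We have $\overline{\conv D}=\{u_\mu\colon\mu\in\MM\}$. Every $u$ in
this set satisfies $u^\theta\in D$ for all $\theta\in[0,1)$, and
\begin{equation}\label{eq:mean}
u=\int_0^1u^\theta\dd\theta,\qquad F(u)=\int_0^1f(u^\theta)\dd\theta .
\end{equation}
\item[(ii)] $F$ is the largest convex lower semicontinuous function on
$\overline{\conv D}$ that does not exceed $f$ on $D$.
\item[(iii)] The problems \eqref{eq:P} and \eqref{eq:PE} have the same optimal
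value. If $u$ solves \eqref{eq:PE}, then $u^\theta$ is a global minimizer of
\eqref{eq:P} for every $\theta\in[0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $u=u_\mu$ with $\mu\in\MM$. By dominated convergence,
$\theta\mapsto u^\theta\in L^2(0,T)$ is right-continuous. Lemma~\ref{lem:round}
gives $u^\theta\in D$ and the first identity in \eqref{eq:mean}. Hence
$u\in\overline{\conv D}$. The reverse inclusion holds because
$\{u_\mu\colon\mu\in\MM\}$ is convex and compact.

The function $\varphi(x):=x^2+\varrho(x)$ is the piecewise linear interpolant of
$x^2$ at the integers. By Lemma~\ref{lem:rep},
\begin{equation}\label{eq:Fphi}
F(u)=\frac12\int_\Theta\omega(a,b)\,\varphi\big(M_u(b)-M_u(a)\big)\dd a\dd b
-(Su,\yd)_{L^2(Q)}+\frac12\|\yd\|_{L^2(Q)}^2 .
\end{equation}
Lemma~\ref{lem:round} implies
$\int_0^1\mu^\theta((a,b])^2\dd\theta=\varphi(\mu((a,b]))$. Applying
\eqref{eq:rep} to $\mu^\theta$ and integrating over $\theta$, we obtain the second
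identity in \eqref{eq:mean}.

(ii) Split the integral in \eqref{eq:Fphi} into two parts. The part with
$b-a\ge\ell$ is convex in $u$, since $\omega>0$, $\varphi$ is convex and
$u\mapsto M_u$ is linear. For $b-a<\ell$, the argument of $\varphi$ lies in
$[0,1]$ by \eqref{eq:overlap}, and $\varphi(x)=x$ there. This part is therefore
linear on $\overline{\conv D}$, whatever the sign of $\omega$. Thus $F$ is convex
and continuous, and it agrees with $f$ on $D$. If $\tilde F$ is convex and lower
semicontinuous with $\tilde F\le f$ on $D$, then Jensen's inequality and
\eqref{eq:mean} give $\tilde F(u)\le\int_0^1\tilde F(u^\theta)\dd\theta\le F(u)$.

(iii) Let $f^*:=\min_Df$. By \eqref{eq:mean}, we have $F\ge f^*$, with equality at
the minimizers of \eqref{eq:P}. If $F(u)=f^*$, then $f(u^\theta)=f^*$ for almost
all $\theta$, and by right-continuity for all $\theta\in[0,1)$.
\end{proof}

\begin{remark}
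The term $R$ cannot be dispensed with. If $\yd=Su$ for some
$u\in\overline{\conv D}\setminus D$, then $f^*>0$ since $S$ is injective. The
relaxation of \cite{partII} then yields the trivial bound $0$ for $\alpha=0$. For
$\alpha>0$, after subtracting the constant value $\alpha T/8$ of the Tikhonov term
on $D$, its bound is no better.
\end{remark}

\begin{remark}
We use the state equation only through \eqref{eq:gram} and the form of $g$. Hence
$-\Delta$ may be replaced by any positive definite self-adjoint operator with
compact resolvent, as long as $\sum_k\psi_k^2/\lambda_k<\infty$. This covers
variable coefficients, Robin boundary control and Galerkin discretizations in
space.
\end{remark}

\section{Minimum cut algorithm}\label{sec:alg}

Let $T=Nh$ and $\ell\in h\N$. Let $D_h\subseteq D$ consist of the controls whose
starting times lie in $h\Z$, and assume $D_h\neq\emptyset$. We represent such a
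control by its \emph{count vector} $M_i:=\mu([0,ih))$, $i=0,\dots,N$. Every
counting constraint bounds a difference of two of the numbers
$M_0,\dots,M_N,\mu([0,T])$. The last of them does not affect the control, and
eliminating it leaves constraints of the same form. So $D_h$ corresponds to a set
\begin{equation}\label{eq:Z}
\ZZ=\{M\in\Z^{N+1}\colon M_0=0,\ M_j-M_i\le c_{ij}\text{ for all }i,j\}
\end{equation}
with $c_{ij}\in\Z\cup\{\infty\}$.

Let $I_0:=(-\infty,0)$ and $I_i:=((i-1)h,ih)$ for $i\ge1$. For $i<j$, let
$\omega_{ij}$ be the integral of $\omega$ over $I_i\times I_j$. Then
\eqref{eq:rep} reads $\|Su\|^2=\sum_{i<j}\omega_{ij}(M_j-M_i)^2$, and
$\omega_{ij}>0$ for $j-i>\ell/h$. For $j-i\le\ell/h$, we have
$M_j-M_i\in\{0,1\}$, so the square is a linear function on $\ZZ$. Hence $f$ agrees
on $D_h$ with
\begin{equation}\label{eq:Phi}
\Phi(M):=L(M)+\frac12\sum_{j-i>\ell/h}\omega_{ij}\,(M_j-M_i)^2
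\end{equation}
for an affine function $L$. All coefficients can be read off from the quadratic
objective written in the variables $M$. We regard them and the $c_{ij}$ as the
input.

\begin{algorithm}[H]
\caption{Minimum cut algorithm for \eqref{eq:P} over $D_h$}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $M\in\ZZ$.
\STATE\label{st:cut} Compute a minimizer $M'$ of $\Phi$ over
$\{M'\in\ZZ\colon\|M'-M\|_\infty\le1\}$.
\IF{$\Phi(M')=\Phi(M)$}
\RETURN $M$.
\ELSE
\STATE Set $M=M'$ and go to~\ref{st:cut}.
\ENDIF
\end{algorithmic}
\end{algorithm}

A starting point can be found by the Bellman--Ford algorithm in $O(N^3)$
operations. Step~\ref{st:cut} is a minimum cut problem, by the standard
construction of \cite{PR75,Ish03}. Write $M_i'=M_i-1+z_{i1}+z_{i2}$ with binary
variables $z_{i1}\ge z_{i2}$ for $i=1,\dots,N$. Every function of $M'_i$ alone is
affine in $(z_{i1},z_{i2})$. Up to affine terms, $-\omega_{ij}M'_iM'_j$ is a sum of
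four terms $\omega_{ij}\,z(1-\tilde z)$, each of which is an arc of capacity
$\omega_{ij}$. The constraint $M'_j-M'_i\le c_{ij}$ says that $M'_j\ge m$ implies
$M'_i\ge m-c_{ij}$ for all $m\in\Z$. These are implications between binary
variables or constants, that is, arcs of infinite capacity. The network has
$2N+2$ nodes, so Step~\ref{st:cut} takes $O(N^3)$ operations \cite{GT88}.

\begin{theorem}\label{thm:alg}
Let $d_0$ be the distance in the maximum norm from the starting point to the set
of minimizers of $\Phi$ over $\ZZ$. Algorithm~\ref{alg} returns a global minimizer
of $f$ over $D_h$ after at most $d_0+1\le\lceil T/\ell\rceil+1\le N+1$ minimum
cuts. In particular, it needs $O(N^4)$ arithmetic operations.
\end{theorem}

\begin{proof}
Let $X,Y\in\ZZ$, $c\ge0$ and $A:=\{i\colon X_i-Y_i>c\}$, so that $0\notin A$. For
$i\in A$ and $j\notin A$, we have $X_i-X_j\ge Y_i-Y_j+1$. Passing to $X-\chi_A$
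and $Y+\chi_A$ decreases the larger of these two differences by one and increases
the smaller by one. Differences within $A$ or within its complement do not
change. Hence both new vectors belong to $\ZZ$, and
\begin{equation}\label{eq:exchange}
\Phi(X-\chi_A)+\Phi(Y+\chi_A)\le\Phi(X)+\Phi(Y).
\end{equation}

Suppose that the current iterate $M$ has distance $d\ge1$ from the set of
minimizers, and let $M'$ be any solution of Step~\ref{st:cut}. Among the
minimizers $M^*$ with $\|M^*-M\|_\infty\le d$, choose one with $\|M^*-M'\|_1$
minimal. We claim that $\|M^*-M'\|_\infty\le d-1$.

Assume that $A:=\{i\colon M_i^*-M_i'>d-1\}$ is nonempty. For $i\in A$, we have
$M'_i\le M^*_i-d\le M_i$. So $M'+\chi_A$ is feasible in Step~\ref{st:cut}, and
$\Phi(M'+\chi_A)\ge\Phi(M')$. By \eqref{eq:exchange}, $M^*-\chi_A$ is a minimizer.
It is closer to $M'$ than $M^*$. It is also within distance $d$ of $M$, because
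$M_i^*-1\ge M_i'\ge M_i-1$ on $A$. This contradicts the choice of $M^*$. The set
$\{i\colon M_i'-M_i^*>d-1\}$ is empty by the symmetric argument, which proves the
claim.

So the distance drops in every iteration until it is zero. The algorithm cannot
stop earlier: if $\Phi(M')=\Phi(M)$, then $M$ itself solves Step~\ref{st:cut}, and
the claim with $M'=M$ excludes $d\ge1$. Finally, all count vectors have entries
between $0$ and $\lceil T/\ell\rceil$.
\end{proof}

The algorithm also yields safe bounds in continuous time. Call $D$
\emph{compatible} with the grid if each of its constraints either refers to an
interval with endpoints in $h\Z$ or belongs to a sliding family. The latter
imposes a common upper bound on all open intervals of some length $r\in h\N$,
intersected with $[0,T]$, or a common lower bound on all closed subintervals of
$[0,T]$ of some length $r\in h\N$ with $r<T$.

\begin{proposition}
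Let $D$ be a compatible pulse set, $f^*:=\min_Df$ and $f_h^*:=\min_{D_h}f$. Then
\[
\sqrt{2f_h^*}-2\lceil T/\ell\rceil\sqrt{g(0)}\;h\;\le\;\sqrt{2f^*}\;\le\;\sqrt{2f_h^*}.
\]
\end{proposition}

\begin{proof}
Let $u\in D$ be optimal, and obtain $u_h$ by rounding all starting times $t_i$
down to $h\Z$. No starting time leaves a closed interval or enters a relatively
open interval with endpoints in $h\Z$. A sliding family amounts to inequalities
$t_{i+n}-t_i\ge r$, or to inequalities $t_{i+n}-t_i\le r$ for the sequence
extended by $0$ on the left and by $T$ on the right. These are preserved as well.
Hence $u_h\in D_h$ and $\|u-u_h\|_{L^1(0,T)}\le2\lceil T/\ell\rceil h$. It remains
to note that $\|Sv\|_{L^2(Q)}\le\sqrt{g(0)}\,\|v\|_{L^1(0,T)}$ by \eqref{eq:gram}.
\end{proof}

For fixed data that are compatible with some grid, an $\varepsilon$-optimal control
in function space and a matching dual bound are thus obtained from a bounded number
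of minimum cuts in networks with $O(1/\varepsilon)$ nodes.

\section{Performance of the algorithm}\label{sec:mesh}

If $\ell$ is fixed, the number of cuts in Theorem~\ref{thm:alg} does not depend on
$h$. For general binary step functions, however, we have $\ell=h$, and the bound
grows like $N$. We now show that it stays bounded if the algorithm is started from
the relaxation of \cite{partII} with a specific Tikhonov parameter.

Assume $\psi\in L^2(\Omega)$. Then
\[
\zeta(r):=2\int_0^rg''(s)\dd s=\sum_k\psi_k^2\,(1-e^{-\lambda_kr})
\]
is strictly increasing and tends to zero as $r\to0$. Fix $\delta\in(0,\frac12]$
with $\zeta(\delta)\le g''(1)/4$. This number depends only on $\Omega$ and $\psi$.

\begin{theorem}\label{thm:mesh}
Let $\psi\in L^2(\Omega)$ and $\ell=h$. Let $\bar u$ minimize
\[
f(u)+\tfrac{\alpha}{2}\,\|u-\tfrac12\|_{L^2(0,T)}^2,\qquad
\alpha:=\tfrac16\,h^2\,\|\psi\|_{L^2(\Omega)}^2,
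\]
over $\conv D_h$. Then every global minimizer $u^*$ of $f$ over $D_h$ satisfies
\[
\max_{t\in[0,T]}\Big|\int_0^t(u^*-\bar u)\dd s\Big|\le\Big(1+\frac{2T}{\delta}\Big)h .
\]
Started from any rounding $\bar u^\theta$, Algorithm~\ref{alg} needs at most
$3+2T/\delta$ minimum cuts, whatever the mesh size, the desired state and the
counting constraints.
\end{theorem}

\begin{proof}
We first show that this value of $\alpha$ makes all weights positive. Let $u$ be a
step function, extended by zero to negative times, and let $U(t):=\int_0^tu\dd s$.
Then $U=h\sum_iM_i\Lambda_i$, where the $\Lambda_i$, $i\in\Z$, $i\le N$, are the
hat functions of the nodes $ih$ on $(-\infty,T]$, and $M$ is the real count vector
of $u$, with $M_i=0$ for $i\le0$. For every $b\le T$, we have
$\int_{-\infty}^Tw(a,b)\dd a=2\int_0^\infty g''\dd r=\|\psi\|^2$. With double
integrals taken over $(-\infty,T)^2$, \eqref{eq:gram} and \eqref{eq:w} yield
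\[
\|Su\|^2=\frac12\iint w(a,b)\big(U(b)-U(a)\big)^2
=\|\psi\|^2\int_0^TU^2-\iint w(a,b)\,U(a)\,U(b).
\]
On each cell, the trapezoidal rule for $U^2$ has error $h^3u^2/6$. Therefore
\[
\int_0^TU^2+\frac{h^2}6\int_0^Tu^2=h^2\sum_iM_i^2\int_{-\infty}^T\Lambda_i .
\]
The numbers $W_{ij}:=\iint w(a,b)\Lambda_i(a)\Lambda_j(b)$ are positive and
symmetric, with $\sum_jW_{ij}=\|\psi\|^2\int\Lambda_i$. Combining these identities
gives
\[
\|Su\|^2+\alpha\|u\|^2=h^2\sum_{i<j}W_{ij}(M_i-M_j)^2=:E(M,M),
\]
where $E$ is symmetric and bilinear. The regularized objective $\Phi_\alpha$ is thus
the sum of $\frac12E(M,M)$ and an affine function. On $D_h$, it differs from $f$ by
a constant.

Let $M^*$ and $\bar M$ be the count vectors of $u^*$ and $\bar u$, and let
$V:=M^*-\bar M$. By Lemma~\ref{lem:round}, $\conv D_h$ corresponds to the real
solutions of the system in \eqref{eq:Z}. Let $1\le c<\max V$ and
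$A:=\{i\colon V_i>c\}$. For $i\in A$ and $j\notin A$, we have
$M^*_i-M^*_j>\bar M_i-\bar M_j$. As the bounds $c_{ij}$ are integers or infinite,
it follows that $M^*-\chi_A\in\ZZ$, and that $\bar M+\varepsilon\chi_A$ is feasible
for the relaxation if $\varepsilon>0$ is small. Optimality gives
$\Phi_\alpha'(M^*)\chi_A\le\frac12E(\chi_A,\chi_A)$ and
$\Phi_\alpha'(\bar M)\chi_A\ge0$. Subtracting, and writing
$W(X,Y):=\sum_{i\in X,\,j\in Y}W_{ij}$, we find
\[
\sum_{i\in A,\ j\notin A}W_{ij}\,(V_i-V_j)\le\tfrac12\,W(A,A^c).
\]
All terms on the left are positive. So the pairs with $V_i-V_j<1$ carry at least
half of the weight $W(A,A^c)$. Both indices of such a pair lie in
$B_c:=\{i\colon|V_i-c|<1\}\subseteq\{1,\dots,N\}$. Hence
\begin{equation}\label{eq:band}
W(A,A^c)\le2\,W(A\cap B_c,B_c).
\end{equation}

We estimate both sides of \eqref{eq:band}. For an index set $X$, let
$\Lambda_X:=\sum_{i\in X}\Lambda_i$ and $\vol X:=\int_{-\infty}^T\Lambda_X$. The
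extension $\tilde\Lambda$ of $\Lambda_{B_c}$ to $\R$ by reflection at $T$ has values
in $[0,1]$ and integral $2\vol B_c$. Since $g''$ is decreasing,
\[
\int_{-\infty}^Tw(a,b)\Lambda_{B_c}(a)\dd a
=\int_\R g''(|a-b|)\,\tilde\Lambda(a)\dd a\le\zeta(\vol B_c).
\]
Consequently,
\begin{equation}\label{eq:upper}
W(A\cap B_c,B_c)\le\vol(A\cap B_c)\,\zeta(\vol B_c).
\end{equation}
On the other hand, $W(A,A^c)=\iint w(a,b)(1-\Lambda_A(a))\Lambda_A(b)$, and
$w\ge g''(1)$ for $|a-b|\le1$. The continuous function
$t\mapsto\int_{t-1}^t\Lambda_A$ vanishes at $t=0$. If it never exceeds $\frac12$ on
$[0,T]$, restricting to $a\in(b-1,b)$ gives $W(A,A^c)\ge\frac12g''(1)\vol A$.
Otherwise it equals $\frac12$ at some $t$, and restricting to $a,b\in(t-1,t)$ gives
$W(A,A^c)\ge\frac14g''(1)$. In both cases,
\begin{equation}\label{eq:lower}
W(A,A^c)\ge\tfrac12\,g''(1)\min\{\vol A,\tfrac12\}>0 .
\end{equation}

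If $\vol B_c<\delta$, then $\vol(A\cap B_c)\le\min\{\vol A,\frac12\}$, and
\eqref{eq:band}--\eqref{eq:lower} yield $g''(1)/4\le\zeta(\vol B_c)<\zeta(\delta)$.
This contradicts the choice of $\delta$. Thus $\vol B_c\ge\delta$ whenever
$1\le c<\max V$. The sets $B_1,B_3,B_5,\dots$ are disjoint and have total volume at
most $T$, so that $\max V\le1+2T/\delta$. The same argument with reversed signs
bounds $-\min V$, which proves the first assertion. Rounding changes the entries of
$\bar M$ by less than one, so the second follows from Theorem~\ref{thm:alg}.
\end{proof}

For fixed $\Omega$, $\psi$ and $T$, passing from the relaxed solution to a global
binary minimizer hence takes $O(N^3)$ operations. This is the order of one dense
Cholesky factorization of the reduced Hessian.

\section{Scope of the approach}\label{sec:limits}

We finally ask whether other constraints on a grid can be treated equally well.
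The first result shows that counting constraints are exactly those for which our
relaxation has no gap.

\begin{proposition}
Let $\ell=h=T/N$, and let $D$ be any nonempty set of binary step functions on the
grid. Then \eqref{eq:P} and \eqref{eq:PE} have the same optimal value for all
$\yd\in L^2(Q)$ if and only if $D$ is a pulse set with pulse length $h$.
\end{proposition}

\begin{proof}
One direction is Theorem~\ref{thm:exact}. For the other, let $\bar u$ be the
midpoint of two elements of $D$, with count vector $\bar M$. Among the random
elements $u$ of $D$ with mean $\bar u$, choose one that minimizes
$\mathbb E\|Su\|^2$. By linear programming duality, $u$ almost surely minimizes the
sum of $\frac12\|S\cdot\|^2$ and a fixed linear functional over $D$. As $S$ is
injective, this functional is induced by some $\yd$. For this desired state,
$\mathbb Ef(u)=\min_Df\le F(\bar u)$.

Let $M$ be the count vector of $u$ and $X_{ij}:=M_j-M_i$. Since
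$X_{i,i+1}\in\{0,1\}$, \eqref{eq:Fphi} gives
\[
0\ge\mathbb Ef(u)-F(\bar u)=\frac12\sum_{j-i\ge2}\omega_{ij}
\big(\mathbb EX_{ij}^2-\varphi(\mathbb EX_{ij})\big).
\]
With $k:=\lfloor\mathbb EX_{ij}\rfloor$, the bracket equals
$\mathbb E[(X_{ij}-k)(X_{ij}-k-1)]\ge0$. Hence every $X_{ij}$ is a rounding of its
mean, and is constant if the mean is an integer. It follows that $M$ takes exactly
the values $\lfloor\bar M\rfloor$ and $\lceil\bar M\rceil$. So the set of count
vectors of $D$ contains both rounded midpoints of any two of its elements. Sets
with this property are the $L^\natural$-convex sets, and these are precisely the
sets of the form \eqref{eq:Z}; see \cite[Sect.~5.5]{Mur03}.
\end{proof}

For dwell times, the boundary is the same for every method. We identify binary
step functions with words $x\in\{0,1\}^N$. Fix $a_c\in\N$ and
$b_c\in\N\cup\{\infty\}$ with $1\le a_c\le b_c$ for $c=0,1$. Let $\WW_N$ be the set
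of words in which every maximal run of the symbol $c$ has length at most $b_c$ and,
unless it is the last run, at least $a_c$.

To speak about Turing complexity, we let $\Omega=(0,\pi)$ and $T=1$ and define the
problem \textsc{Dwell}. Its input consists of a finite list of rational
coefficients $\psi_1,\psi_2,\dots$ of $\psi$, a vector $\gamma\in\mathbb Q^N$ and a
rational $\varepsilon>0$, all encoded in binary. The task is to find a word that
minimizes $\frac12\|Sx\|^2+\gamma^\top x$ over $\WW_N$ up to the error
$\varepsilon$. This objective is $f$ up to a constant, and every $\gamma$ arises
from some desired state. Recall that the Exponential Time Hypothesis (ETH) asserts
that, for some $\beta>0$, 3-SAT with $n$ variables cannot be solved in time
$O(2^{\beta n})$.

\begin{theorem}\label{thm:dich}
\begin{itemize}
\item[(i)] Let $a_0=a_1=1$, or $a_0=b_0$, or $a_1=b_1$. Then, for arbitrary data,
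\eqref{eq:P} with $D=\WW_N$ is solved by at most $N+1$ minimum cuts, and
\textsc{Dwell} is solvable in polynomial time.
\item[(ii)] For every other choice of $a_0,b_0,a_1,b_1$, there is no polynomial
time algorithm for \textsc{Dwell} unless ETH fails.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $a_0=a_1=1$, a word is feasible if and only if any $b_1+1$ consecutive
positions contain at most $b_1$ ones, and any $b_0+1$ consecutive positions contain
at least one. This defines a pulse set with $\ell=h$.

If $a_1=b_1$, let $\ell=a_1h$. Then $\WW_N$ is described by the following
conditions on the starting positions. There is none in $\{2,\dots,a_0\}$, and any
two of them have distance at least $a_0+a_1$. There is at least one among any
$a_1+b_0$ consecutive positions and, if $N>b_0$, among the first $b_0+1$. These are
counting constraints. The case $a_0=b_0$ reduces to this one by the substitution
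$u\mapsto1-u$, which replaces $\yd$ by $S1-\yd$.

Now Theorem~\ref{thm:alg} applies. For \textsc{Dwell}, we first round the
coefficients in \eqref{eq:Phi} with an error of at most a small multiple of
$\varepsilon/N^4$, keeping the $\omega_{ij}$ nonnegative. This takes polynomial
time.

(ii) is proved in Appendix~\ref{sec:app}.
\end{proof}

For instance, a minimum on-time of only two cells already destroys polynomial
solvability under ETH. Part (ii) concerns running times that are polynomial in
$\log(1/\varepsilon)$. It makes no claim about algorithms that are polynomial in
$1/\varepsilon$.

\appendix
\section{Hardness of the remaining dwell-time constraints}\label{sec:app}

We prove Theorem~\ref{thm:dich}(ii). After exchanging the two symbols if necessary,
we have $a_1\ge2$, $a_0<b_0$ and $a_1<b_1$. We use a form function with two modes.
The fast mode ties many local choices together into one binary variable. The slow
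mode couples these variables through a half-product function, which can encode
\textsc{Subset Sum} as in \cite{BB98}.

Let $p:=a_0+a_1$, $P:=1^{a_1}0^{a_0}$ and $\tilde P:=1^{a_1}0^{a_0+1}$. An
\emph{element} is one of the following two pairs of words of equal length:
\[
\text{short: }\big(\tilde P,\ 1^{a_1+1}0^{a_0}\big),\qquad
\text{long: }\big(\tilde P^{\,p},\ P^{\,p+1}\big).
\]
A \emph{layout} is a concatenation of elements and of copies of $P$ and $\tilde P$,
of total length $N$. Every integer of size at least $p^2$ is a sum of copies of $p$
and $p+1$. So elements can be placed arbitrarily, as long as each gap is empty or
has length at least $p^2$.

For an element $e$ of a layout, let $v_e\in\Z^N$ be its second word minus its first
word. The first and the last nonzero entry of $v_e$ equal $1$. The sum of its
entries is $1$ for a short element and $a_1$ for a long one. Choosing one word from
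each element gives the set
\[
X=\Big\{\bar x+\tfrac12\sum_es_ev_e\colon s_e\in\{-1,1\}\Big\}\subseteq\WW_N,
\]
where $\bar x$ is the barycenter. On $X$, each $s_e$ is an affine function of one
entry of $x$.

\begin{lemma}\label{lem:face}
For every layout, one can compute in polynomial time an affine function $L_1$ with
polynomially bounded coefficients such that $H(x):=\sum_ix_ix_{i+1}+L_1(x)$ vanishes
on $X$ and is at least $c_0$ on $\WW_N\setminus X$. Here $c_0>0$ depends only on
$a_0$ and $a_1$.
\end{lemma}

\begin{proof}
Call a position \emph{free} if it is the support of $v_e$ for a short element, or
if it belongs to a long element and is neither its first nor its last position. All
words in $X$ agree on the other positions. Consider first the words $x\in\WW_N$
that agree with them there. Every product $x_ix_{i+1}$ that is not contained in a
long element then has a fixed factor, and we cancel it by a term of $L_1$.

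Number the positions of a long element from $0$. The word starts with $1$ and ends
with $0$ there, and it is not preceded by a $1$. If $r_1,r_2,\dots$ are the lengths
of its runs of ones, then $r_j\ge a_1$, and summation over the element gives
\begin{equation}\label{eq:runs}
\sum_ix_ix_{i+1}-\Big(1-\frac1{a_1}\Big)\sum_ix_i=\sum_j\Big(\frac{r_j}{a_1}-1\Big).
\end{equation}
This is zero if all $r_j$ equal $a_1$, and at least $1/a_1$ otherwise. Define linear
functions $z_i$ of $x$ recursively by $x_i=z_i+\dots+z_{i-a_1+1}$, with $z_i=0$ for
$i<0$. If \eqref{eq:runs} vanishes, then $z$ is the indicator of the starting
positions of the runs, and these are at least $p$ apart. Let
$\pi_1<\dots<\pi_{2p-1}$ be the list
\[
p,\ p+1,\ 2p,\ 2(p+1),\ \dots,\ (p-1)p,\ (p-1)(p+1),\ p^2 .
\]
Consecutive entries differ by less than $p$. Hence, if \eqref{eq:runs} vanishes,
\[
Z(x):=\sum_{i\notin\{0,\pi_1,\dots,\pi_{2p-1}\}}z_i
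+\sum_{j=1}^{2p-2}\big(1-z_{\pi_j}-z_{\pi_{j+1}}\big)
\]
is a sum of nonnegative integers. It is zero if and only if the starting positions
are $0$ and every other entry of the list, that is, exactly for the words $P^{p+1}$
and $\tilde P^{p}$. We add to \eqref{eq:runs} a positive multiple of $Z$ whose
modulus is at most $1/(2a_1)$ on all binary words.

The function constructed so far has the required properties on the words considered,
and it is $O(N)$ on $\{0,1\}^N$. It remains to add a large multiple of $N$ times the
number of wrong non-free positions, which is an affine function of $x$.
\end{proof}

Let $h=1/N$ and $t_i:=(i-\frac12)h$. A \emph{group} is a sequence
$e_1,e_2,\dots$ of consecutive elements. Its vector is
$v:=v_{e_1}-v_{e_2}+v_{e_3}-\dots$, and its \emph{charge} is
\[
(C^+,C^-):=\sum_iv_i\,(e^{t_i},e^{-t_i}).
\]
The next lemma shows that charges can be tuned far below the resolution of the grid.
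It uses $a_1\ge2$ and Prouhet's classical splitting of the integers by the parity of
their binary digit sum.

\begin{lemma}\label{lem:tune}
Fix $m\in\N$. For large $N$, there is an integer
$\bar d=O(N^{1-1/(4m+2)}\log N)$, $\bar d\ge p^2$, with the following property.
Given $\bar d$ consecutive positions among the first $N/\log N$ and given $z\in\R^2$
with $\|z\|_\infty\le2/N$, one can compute a group within these positions whose
charge is $z+O(N^{-m})$. The running time is polynomial in $N$, with an exponent
independent of $m$.
\end{lemma}

\begin{proof}
A \emph{positive block} is a long element directly followed by a short one, and a
\emph{negative block} has the reverse order. We build the group from such blocks, so
the first element of each block has the sign $+$. A positive block starting at
position $i$ contributes $(\vartheta_+e^{t_i},\vartheta_-e^{-t_i})$ to the charge,
where $\vartheta_\pm=a_1-1+O(h)$ do not depend on $i$. A negative block placed
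directly behind it cancels this contribution up to $O(h)$.

A \emph{slot} of order $r\in\{2m,2m+1\}$ and spacing $d$ has the sites $i+jd$,
$0\le j<2^r$. They fall into two classes according to the parity of the binary digit
sum $\sigma_2(j)$. We choose one class and place at each of its sites a positive
block followed by a negative one. This contributes $O(h)$. To \emph{activate} the
slot means to move the positive blocks to the sites of the other class. Since
$t_i=o(1)$, we have, for $dh=o(1)$,
\[
\sum_j(-1)^{\sigma_2(j)}e^{\pm t_{i+jd}}
=e^{\pm t_i}\prod_{k=0}^{r-1}\big(1-e^{\pm2^kdh}\big)
=(\mp1)^r\,2^{r(r-1)/2}(dh)^r\,(1+o(1)).
\]
Given $s\in[N^{-m},N^{-1/2}]$, choose $d$ by rounding the solution of
$(a_1-1)2^{r(r-1)/2}(dh)^r=s$. Then $d$ is at least of order $N^{1/2}$ and at most
of order $N^{1-1/(4m+2)}$. In particular, all gaps are admissible. Activation now
changes the charge by $s(\pm1,\pm1)+o(s)$, uniformly in $s$. Each of the four sign
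patterns is obtained by a suitable choice of $r$ and of the initial class.

For each of the $O(\log N)$ scales $s=(3/4)^kN^{-1/2}\ge N^{-m}$, $k\ge0$, we provide
four slots, one for each sign pattern. Side by side, they fit into $\bar d$
positions. Before any activation, the difference between $z$ and the charge has
maximum norm $O(h\log N)\le2N^{-1/2}$. We go through the scales in decreasing order.
If the norm is at most $2s$, we activate the slot of scale $s$ whose sign pattern is
that of the difference. The norm is then at most $s+o(s)\le2\cdot\frac34s$. At the
end, it is below $2N^{-m}$. It suffices to evaluate all charges with error
$o(N^{-m})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(ii)]
By the sparsification lemma \cite{IPZ01} and the textbook reduction from 3-SAT, ETH
implies the following. For some $\beta_0>0$, one cannot decide in time
$O(2^{\beta_0n})$ whether $\sum_{\nu=1}^nA_\nu\xi_\nu=B$ has a solution
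$\xi\in\{0,1\}^n$, for given positive integers $A_\nu,B\le4^n$.

Given such an instance with large $n$ and a small constant $\beta>0$, let
\[
N:=\lceil2^{\beta n}\rceil,\qquad m_0:=\lceil2/\beta\rceil,\qquad
\tau:=N^{-m_0-1},\qquad m:=2m_0+2 .
\]
Then $\tau A_\nu\le1/N$, $\tau B\le 1/N$ and $N^{-m}=\tau^2$. By
Lemma~\ref{lem:tune}, we construct a layout with $n$ groups. Each of them lies in a
window of length $\bar d$, and each window is preceded by a gap of length
$\bar d+2$. There is enough room since $n=O(\log N)$. Group $\nu$ has the vector
$v^\nu$ and the charge
\begin{equation}\label{eq:charge}
(C_\nu^+,C_\nu^-)=\tau A_\nu\,(1,\,1+e^{-2})+O(\tau^2).
\end{equation}

By \eqref{eq:gram}, the coefficient of $x_ix_j$, $i<j$, in $\frac12\|Sx\|^2$ is
\[
\sum_k\frac{2\psi_k^2\sinh^2(\lambda_kh/2)}{\lambda_k^3}
\Big(e^{-\lambda_k(t_j-t_i)}-e^{-\lambda_k(2-t_i-t_j)}\Big),\qquad\lambda_k=k^2 .
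\]
Let $q:=e^{-N}$ and $\eta:=q^{\bar d+1}$. Choose $\psi$ such that the fraction equals
$1$ for $k=N$, equals $\eta$ for $k=1$, and vanishes otherwise. Since $x_i^2=x_i$ and
$\gamma$ is arbitrary, we can realize, up to a constant, the sum of any affine
function and $f_1+\eta f_2$, where
\[
f_1(x):=\sum_{i<j}q^{j-i}\big(1-q^{2N-2j+1}\big)x_ix_j,\qquad
f_2(x):=\sum_{i<j}e^{t_i}\big(e^{-t_j}-e^{-2}e^{t_j}\big)x_ix_j .
\]

With $L_1$ and $H$ from Lemma~\ref{lem:face}, $f_1+qL_1$ is the sum of $qH$ and a
quadratic form whose coefficients have modulus at most $q^2$. We write $N^{O(1)}$ for
quantities whose modulus is polynomially bounded. Since $s_e^2=1$, there is an affine
function $L_2$ with coefficients $N^{O(1)}q^2$ such that, on $X$,
\[
f_1+qL_1+L_2=\sum_{e<e'}J_{ee'}s_es_{e'},\qquad
J_{ee'}=\tfrac14\,q^{d(e,e')}\,(1+O(q)).
\]
Here $d(e,e')\ge2$ is the distance from the last nonzero entry of $v_e$ to the first
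nonzero entry of $v_{e'}$. Our objective is
\[
\Psi:=f_1+qL_1+L_2+\eta\,(f_2+L_3),
\]
with an affine function $L_3$ with coefficients $N^{O(1)}$ that is fixed below.

We have $\Psi=qH+N^{O(1)}q^2$ on all binary words. So, for large $N$, all minimizers
over $\WW_N$ lie in $X$. Suppose that two neighboring elements $e<e'$ of one group
have $s_e=s_{e'}$, and flip the signs of $e'$ and of all later elements. Every other
pair of elements whose product changes has distance greater than $d(e,e')$. Moreover,
$\eta\le q^{d(e,e')+1}$. Hence $\Psi$ changes by
$-2J_{ee'}+N^{O(1)}q^{d(e,e')+1}<0$. In a minimizer, the signs thus alternate within
each group, which means
\[
x=x^0+\sum_{\nu=1}^n\xi_\nu v^\nu,\qquad\xi\in\{0,1\}^n,
\]
for a fixed word $x^0$. Each $\xi_\nu$ is an affine function of one entry of $x$.

On these words, the products $s_es_{e'}$ within a group are constant, and different
groups have distance at least $\bar d+2$. Therefore
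$\sum J_{ee'}s_es_{e'}=\Psi_0+O(N^2q\eta)$ with a computable constant $\Psi_0$. Up to
an affine function of $\xi$, the function $f_2$ equals
\[
\sum_{\nu<\nu'}C_\nu^+\big(C_{\nu'}^--e^{-2}C_{\nu'}^+\big)\,\xi_\nu\xi_{\nu'}
=\tau^2\sum_{\nu<\nu'}A_\nu A_{\nu'}\,\xi_\nu\xi_{\nu'}+O(n^2\tau^2/N),
\]
by \eqref{eq:charge}. We choose $L_3$ so as to cancel that affine function and to
complete the square. This gives
\[
\min_{\WW_N}\Psi=\Psi_0+\frac{\eta\tau^2}{2}
\Big(\min_{\xi\in\{0,1\}^n}\Big(\sum_\nu A_\nu\xi_\nu-B\Big)^2+o(1)\Big).
\]

The instance of \textsc{Subset Sum} is thus decided by the objective value of any
word that is optimal up to $\eta\tau^2/8$. Since $\eta\tau^2\ge e^{-O(N^2)}$, it
suffices to round $\psi$ and $\gamma$ to $O(N^2)$ bits and to choose $\varepsilon$
with $O(N^2)$ bits. The construction and the final evaluation take time polynomial in
$N$, with an exponent independent of $\beta$. A polynomial algorithm for
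\textsc{Dwell} would therefore solve \textsc{Subset Sum} in time $O(2^{K\beta n})$
with $K$ independent of $\beta$. For $\beta<\beta_0/K$, this contradicts ETH.
\end{proof}

\begin{remark}\label{rem:hard}
The proof only needs Lemma~\ref{lem:face} and two types of elements whose vectors
have different sums and have $1$ as their first and last nonzero entry. It therefore
applies to two further problems on a grid.

For a bound $\sigma$ on the number of switchings that is part of the input, use the
elements $(100,110)$ and $(1000,1110)$, fill the gaps with $10$ and $100$, and let
$\sigma$ be the common number of switchings of the words in $X$. Once the non-free
positions are fixed, the bound forces $x_i\ge x_{i+1}$ for the two free positions of
a long element. Then $x_ix_{i+1}=x_{i+1}$ can be cancelled, and the term
$x_i-x_{i+1}$ gives Lemma~\ref{lem:face}.

For two unconstrained switches with the form functions $\psi$ and $2\psi$, let
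$x=u_1+2u_2$. Use the elements $(000,010)$ and $(000,020)$, and fill the gaps with
zeros. Then $X$ is a face of the cube of all controls, and it is enforced by a linear
penalty.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{AHO03} R.~K. Ahuja, D.~S. Hochbaum, and J.~B. Orlin, \emph{Solving the convex
cost integer dual network flow problem}, Management Sci., 49 (2003).

\bibitem{AGH00} E.~Altman, B.~Gaujal, and A.~Hordijk, \emph{Multimodularity,
convexity, and optimization properties}, Math. Oper. Res., 25 (2000).

\bibitem{BB98} T.~Badics and E.~Boros, \emph{Minimization of half-products},
Math. Oper. Res., 23 (1998).

\bibitem{BHKM21} F.~Bestehorn, C.~Hansknecht, C.~Kirches, and P.~Manns,
\emph{Mixed-integer optimal control problems with switching costs: a shortest path
approach}, Math. Program., 188 (2021).

\bibitem{BHMR96} U.~Blasum, W.~Hochst\"attler, C.~Moll, and H.~Rieger, \emph{Using
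network-flow techniques to solve an optimization problem from surface-physics},
J. Phys. A, 29 (1996).

\bibitem{Buc24} C.~Buchheim, \emph{Extended formulations for binary optimal control
problems}, arXiv:2401.03942.

\bibitem{partI} C.~Buchheim, A.~Gr\"utering, and C.~Meyer, \emph{Parabolic optimal
control problems with combinatorial switching constraints. Part I: Convex
relaxations}, arXiv:2203.07121.

\bibitem{partII} C.~Buchheim, A.~Gr\"utering, and C.~Meyer, \emph{Parabolic optimal
control problems with combinatorial switching constraints. Part II: Outer
approximation algorithm}, arXiv:2204.07008.

\bibitem{partIII} C.~Buchheim, A.~Gr\"utering, and C.~Meyer, \emph{Parabolic optimal
control problems with combinatorial switching constraints. Part III:
Branch-and-bound algorithm}, arXiv:2401.10018.

\bibitem{CDD15} M.~Colombo, L.~De~Pascale, and S.~Di~Marino, \emph{Multimarginal
optimal transport maps for one-dimensional repulsive costs}, Canad. J. Math., 67
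(2015).

\bibitem{GT88} A.~V. Goldberg and R.~E. Tarjan, \emph{A new approach to the
maximum-flow problem}, J. ACM, 35 (1988).

\bibitem{Haj85} B.~Hajek, \emph{Extremal splittings of point processes},
Math. Oper. Res., 10 (1985).

\bibitem{HS13} F.~M. Hante and S.~Sager, \emph{Relaxation methods for mixed-integer
optimal control of partial differential equations}, Comput. Optim. Appl., 55 (2013).

\bibitem{Hub78} J.~Hubbard, \emph{Generalized Wigner lattices in one dimension and
some applications to tetracyanoquinodimethane (TCNQ) salts}, Phys. Rev. B, 17 (1978).

\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane, \emph{Which problems have
strongly exponential complexity?}, J. Comput. System Sci., 63 (2001).

\bibitem{Ish03} H.~Ishikawa, \emph{Exact optimization for Markov random fields with
convex priors}, IEEE Trans. Pattern Anal. Mach. Intell., 25 (2003).

\bibitem{KS09} V.~Kolmogorov and A.~Shioura, \emph{New algorithms for convex cost
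tension problem with application to computer vision}, Discrete Optim., 6 (2009).

\bibitem{Lov83} L.~Lov\'asz, \emph{Submodular functions and convexity}, in
Mathematical Programming: The State of the Art, Springer, 1983.

\bibitem{MM18} S.~Moriguchi and K.~Murota, \emph{On fundamental operations for
multimodular functions}, arXiv:1805.04245.

\bibitem{Mur03} K.~Murota, \emph{Discrete Convex Analysis}, SIAM, 2003.

\bibitem{PR75} J.-C. Picard and H.~D. Ratliff, \emph{Minimum cuts and related
problems}, Networks, 5 (1975).

\bibitem{SBD12} S.~Sager, H.~G. Bock, and M.~Diehl, \emph{The integer approximation
error in mixed-integer optimal control}, Math. Program., 133 (2012).

\bibitem{SJK11} S.~Sager, M.~Jung, and C.~Kirches, \emph{Combinatorial integral
approximation}, Math. Methods Oper. Res., 73 (2011).

\bibitem{ZRS21} C.~Zeile, N.~Robuschi, and S.~Sager, \emph{Mixed-integer optimal
control under minimum dwell time constraints}, Math. Program., 188 (2021).

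\end{thebibliography}
\end{document}
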